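\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\asp}{ASPIC$^{+}$}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\kb}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\conc}{\mathtt{Conc}}
\newcommand{\concs}{\mathtt{Concs}}
\newcommand{\Ext}{\mathtt{Ext}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\To}{\Rightarrow}
\newcommand{\ol}{\overline}
\newcommand{\vsim}{\mathrel{|\kern-.4em\sim}}

\begin{document}
\title{Nonmonotonic reasoning in \asp\ with priorities:\\ soundness and representation theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Oren and Parsons asked which axioms of nonmonotonic reasoning are obeyed by the justified conclusions of \asp, treating every attack as a defeat. We answer the question in the presence of priorities, and prove matching representation theorems. We assume strict rules closed under transposition, one priority order on defeasible rules and ordinary premises, and consistent finite inputs that are added as axioms. We cover the four standard argument orderings, and sceptical reasoning under the grounded, preferred and stable semantics (the last when extensions exist). Under the two democratic orderings, grounded reasoning is cumulative. Under the elitist weakest-link ordering, both Cut and Cautious Monotonicity fail for all three semantics. In all other cases Cut holds and Cautious Monotonicity fails. In eleven of the twelve cases these axioms, with four basic ones, are complete over any underlying system of strict rules: every relation that obeys them is produced by a theory with auxiliary symbols. In the twelfth case, grounded semantics with the elitist last-link ordering, they are complete for relations on atoms, and we prove that they are incomplete over classical logic.
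\end{abstract}

\section{Introduction}

A nonmonotonic formalism can be described by the axioms that its consequence relation obeys \cite{gabbay,klm}. The two central axioms concern what happens when a conclusion is recorded as a fact. Cut says that nothing is gained, and Cautious Monotonicity (CM) says that nothing is lost. Li, Oren and Parsons \cite{lop} tested \asp\ \cite{mp} against eight such axioms. Their main positive statement is that justified conclusions obey Cut, CM and the strict forms of Left Logical Equivalence and Right Weakening, whichever extension-based semantics is used.

This leaves two questions. First, their analysis identifies attack with defeat, whereas in \asp\ priorities normally decide which attacks succeed. Recording a conclusion as a fact changes the strength of the arguments built on it, so priorities cannot be expected to be harmless. Second, testing a list of axioms does not show whether some axiom outside the list is valid. The statement also needs a correction: even without priorities, Cut and CM hold together under the grounded semantics but not under the preferred semantics \cite{borg}.

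In this paper we address both questions, for theories that are closed under transposition and have a single priority order, with inputs added as axioms. The outcome is Theorem~\ref{thm:main}. Cut survives arbitrary priorities under three of the four standard orderings, and grounded reasoning is fully cumulative under the two democratic ones. The elitist last-link ordering destroys CM even under the grounded semantics. The elitist weakest-link ordering is so unconstrained that it produces \emph{every} relation obeying four basic axioms. In each case we show that there are no further valid axioms, by constructing a theory for every relation that obeys the listed ones. For grounded reasoning with the elitist last-link ordering this construction is limited to relations on atoms, and we show that it cannot be extended to classical logic.

\section{\asp\ Argumentation Framework}
\label{sec:aspic}

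We follow \cite{mp}, with the symmetric negation used in \cite{lop}. Negation $\phi\mapsto\ol\phi$ is an involution without fixed points. A set of formulas is \emph{consistent} if it contains no pair $\phi,\ol\phi$.

\begin{definition}
An \emph{argumentation theory} $AT$ consists of:
\begin{itemize}
\item a language $\lang$ closed under negation;
\item a set $\rules_s$ of strict rules $\phi_1,\dots,\phi_k\to\phi$, closed under transposition: for each $i$ it also contains $\phi_1,\dots,\phi_{i-1},\ol\phi,\phi_{i+1},\dots,\phi_k\to\ol{\phi_i}$;
\item a set $\rules_d$ of defeasible rules $\phi_1,\dots,\phi_k\To\phi$, with a partial naming function $n:\rules_d\to\lang$;\footnote{To make $n$ total, give each unnamed rule a fresh name. No argument is affected.}
\item sets $\kb_n$ of axioms and $\kb_p$ of ordinary premises;
\item a strict partial order $<$ on $\rules_d\cup\kb_p$, the \emph{priority order}.
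\end{itemize}
It is \emph{coherent} if the closure of $\kb_n$ under $\rules_s$ is consistent.
\end{definition}

None of these sets need be finite. We regard an ordinary premise $\phi$ as an unnamed defeasible rule $\To\phi$, so that undermining becomes a case of rebutting. A formula that is both an axiom and a premise then has two different one-step arguments.

An \emph{argument} is an axiom, or a finite tree $A_1,\dots,A_k\to\phi$ or $A_1,\dots,A_k\To\phi$ that applies a rule, its \emph{top rule}, to the conclusions of arguments $A_1,\dots,A_k$. We write $\conc(A)$ for the conclusion of $A$ and $\concs(E)$ for the conclusions of a set $E$ of arguments. An argument is \emph{exposed} if its top rule is defeasible. The set $M(A)$ of maximal exposed subarguments of $A$ is empty if $A$ is an axiom, is $\{A\}$ if $A$ is exposed, and is $\bigcup_i M(A_i)$ if $A$ is $A_1,\dots,A_k\to\phi$. We call $A$ \emph{infallible} if $M(A)=\emptyset$, and \emph{fallible} otherwise.

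\begin{definition}
Under the \emph{weakest-link} principle, $w(A)$ is the set of all defeasible rules in $A$. Under the \emph{last-link} principle, it is the set of top rules of the members of $M(A)$. For fallible $A$ and $B$, put $A\prec B$ if
\begin{itemize}
\item (\emph{elitist}) some member of $w(A)$ is below every member of $w(B)$; or
\item (\emph{democratic}) every member of $w(A)$ is below some member of $w(B)$.
\end{itemize}
An infallible argument is never weaker than another argument.
\end{definition}

The two choices give four \emph{orderings}. In all of them $w(A)=\bigcup_{P\in M(A)}w(P)$. These are the orderings of the corrected version of \cite{mp}, with one difference: there, premises and rules are ranked by two separate orders. The two conventions agree whenever $\kb_p$ or $\rules_d$ is empty.

\begin{definition}
Let $D$ be exposed, with top rule $r$. An argument $Z$ \emph{strikes} $D$ if $\conc(Z)=\ol{n(r)}$ (it undercuts $D$), or if $\conc(Z)=\ol{\conc(D)}$ and $Z\not\prec D$ (it successfully rebuts $D$). It \emph{defeats} $A$ if it strikes an exposed subargument of $A$.
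\end{definition}

If $<$ is empty then every attack succeeds, under each of the four orderings.

\begin{definition}[\cite{dung95}]
A set $E$ of arguments \emph{defeats} $A$ if one of its members does, and \emph{defends} $A$ if it defeats every defeater of $A$. Let $F(E)$ be the set of arguments that $E$ defends. A set $E$ that defeats none of its own members is \emph{conflict-free}. Such a set is \emph{admissible} if $E\subseteq F(E)$, \emph{complete} if $E=F(E)$, and \emph{stable} if it defeats every argument outside it. The \emph{grounded} extension is the least complete set, and the \emph{preferred} extensions are the maximal admissible sets.
\end{definition}

We use the following standard facts \cite{dung95}. Stable extensions are preferred, preferred extensions are complete, and every admissible set lies in a preferred extension. Iterating $F$ transfinitely from an admissible set yields the least complete extension containing it. Starting from $\emptyset$, this gives the \emph{stages} $G_\alpha$ of the grounded extension.

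The defeaters of $A$ are exactly the defeaters of the members of $M(A)$. Hence a complete extension $E$ is closed under subarguments, and $A\in E$ if and only if $M(A)\subseteq E$.

\section{Axiomatic Reasoning and \asp}

To ask whether a list of axioms is complete, we must separate the formulas that a consequence relation talks about from the auxiliary symbols of a theory, such as the names of its rules.

\begin{definition}
A \emph{base} is a set $\lang_0$ of formulas with a set $\rules_0$ of strict rules over $\lang_0$ that is closed under transposition. We write $\Cn$ for closure under $\rules_0$. An \emph{input} is a finite $X\subseteq\lang_0$ with $\Cn(X)$ consistent.

A theory is \emph{over} the base if $\lang_0\subseteq\lang$, $\rules_0\subseteq\rules_s$, and for each input $X$ the closure of $\kb_n\cup X$ under $\rules_s$ is consistent and meets $\lang_0$ in $\Cn(X)$.
\end{definition}

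In a \emph{classical} base, $\lang_0$ is a propositional language (with $\neg\neg\phi$ identified with $\phi$) and $\rules_0$ consists of all classically valid inferences. In a \emph{plain} base, $\lang_0$ is a set of atoms and $\rules_0$ is empty.

\begin{definition}
Let $AT$ be a theory over the base, and fix an ordering and one of the grounded, preferred and stable semantics. Let $AT_X$ be the result of adding $X$ to the axioms. For each input $X$ put
\[
\Ext(X)=\{\concs(E)\cap\lang_0 : E\text{ is an extension of }AT_X\},\qquad C(X)=\bigcap\Ext(X).
\]
We say that $AT$ \emph{realises} $\Ext$ and $C$. For the stable semantics we consider only theories in which $\Ext(X)\ne\emptyset$ for every input $X$.
\end{definition}

Thus $\phi\in C(X)$ is the sceptical reading of $X\vsim\phi$, and, as in \cite{lop}, conjunction on the left of $\vsim$ is union of inputs. Table~\ref{tab:axioms} lists the axioms. We call the first four \emph{basic}. They ensure that $X\cup Y$ is an input in the last two. Over a classical base, the six together describe the consistency-preserving cumulative relations of \cite{klm}, restricted to consistent antecedents.

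\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Abbr.} & \textbf{Axiom} & \textbf{Name}\\\hline
Ref & $X\subseteq C(X)$ & Reflexivity\\
LLE & if $\Cn(X)=\Cn(Y)$ then $C(X)=C(Y)$ & Left Logical Equivalence\\
RW & $\Cn(C(X))\subseteq C(X)$ & Right Weakening\\
Con & $C(X)$ is consistent & Consistency\\\hline
Cut & if $Y\subseteq C(X)$ then $C(X\cup Y)\subseteq C(X)$ & \\
CM & if $Y\subseteq C(X)$ then $C(X)\subseteq C(X\cup Y)$ & Cautious Monotonicity\\\hline
\end{tabular}
\caption{Axioms for an operation $C$ from inputs to subsets of $\lang_0$. Here $X$ and $Y$ range over inputs.}
\label{tab:axioms}
\end{table}

We will also characterise the maps $\Ext$ themselves.

\begin{definition}
A \emph{state} is a consistent set $S\subseteq\lang_0$ with $\Cn(S)=S$. An \emph{assignment} $\EE$ gives each input $X$ a nonempty set $\EE(X)$ of states containing $X$, and this set depends only on $\Cn(X)$. It is \emph{persistent} if $S\in\EE(X)$ implies $S\in\EE(X\cup Y)$ for every finite $Y\subseteq S$.
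\end{definition}

Persistence is a form of Dung's credulous cumulativity \cite{dung16}. The following variant of an example of Makinson \cite{makinson} shows why the statement in \cite{lop} has to be corrected.

\begin{example}
Take the rules $\To a$, $a\To b$ and $b\To c$, naming the first $\ol c$ and the last $\ol a$. All attacks are undercuts, so priorities play no part. The only preferred extension is stable and has conclusions $\{a,b\}$. Once $b$ is an axiom there is a second one, also stable, with conclusions $\{b,c\}$. So sceptical reasoning violates CM, and credulous reasoning violates Cut.
\end{example}

\section{Axioms and Consequences in \asp}
\label{sec:sound}

This section proves that certain axioms hold. Section~\ref{sec:rep} asks whether they are complete.

\subsection{The basic axioms}

The first three lemmas follow the method by which Modgil and Prakken \cite{mp} verify the rationality postulates of \cite{ca}. We include proofs because we need the details later.

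\begin{lemma}
\label{lem:turn}
If $\conc(D)=\ol{\conc(A)}$ and $P\in M(A)$, then there is an argument $A^*$ for $\ol{\conc(P)}$ with $M(D)\subseteq M(A^*)\subseteq M(A)\cup M(D)$.
\end{lemma}
\begin{proof}
We use induction on $A$. If $A=P$, take $A^*=D$. Otherwise $A$ is $A_1,\dots,A_k\to\phi$ with $P\in M(A_i)$ for some $i$. A transposed rule applied to $D$ and the $A_j$ with $j\neq i$ gives an argument $D'$ for $\ol{\conc(A_i)}$, with $M(D)\subseteq M(D')\subseteq M(A)\cup M(D)$. Apply the induction hypothesis to $A_i$ and $D'$.
\end{proof}

\begin{lemma}
\label{lem:back}
Let $D$ be exposed, $\conc(D)=\ol{\conc(A)}$ and $A\prec D$. Then for some $P\in M(A)$ the argument $A^*$ of Lemma~\ref{lem:turn} strikes $P$. Under the elitist last-link ordering, $P$ can be chosen with its top rule below that of $D$.
\end{lemma}
\begin{proof}
Note that $w(D)\subseteq w(A^*)\subseteq w(A)\cup w(D)$.

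\textbf{[Elitist]} Choose $x$ minimal among the members of $w(A)$ that are below all of $w(D)$, and choose $P\in M(A)$ with $x\in w(P)$. No member of $w(A)\cup w(D)$ is below $x$, so $A^*\not\prec P$. Under the last-link principle, $x$ is the top rule of $P$.

\textbf{[Democratic]} Take any $P\in M(A)$. If $A^*\prec P$, then each member of $w(D)$ is below a member of $w(A)$, which in turn is below a member of $w(D)$. This is impossible, since $w(D)$ is finite and nonempty.
\end{proof}

\begin{lemma}
\label{lem:cons}
Let $E$ be a complete extension of a coherent theory.
\begin{enumerate}
\item If $A\in E$, $D$ is exposed and $\conc(D)=\ol{\conc(A)}$, then $E$ defeats $D$.
\item $\concs(E)$ is consistent.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $A\not\prec D$ then $A$ strikes $D$. Otherwise, by Lemma~\ref{lem:back}, some $A^*$ strikes a member of $M(A)\subseteq E$. So $E$ defeats $A^*$, and hence defeats a member of $M(A)\cup\{D\}$. As $E$ is conflict-free, that member is $D$.

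(2) Let $A,D\in E$ have complementary conclusions. By coherence one of them is fallible, so we may assume that there is a $P\in M(A)$. The argument $A^*$ of Lemma~\ref{lem:turn} lies in $E$. By (1), $E$ defeats its own member $P$, a contradiction.
\end{proof}

We compare a theory with its enlargements by substitution. Let $E$ be a complete extension of a coherent theory $AT$, let $Y\subseteq\concs(E)$, and put $AT'=AT_Y$. We may assume that no member of $Y$ is already an axiom. Call the arguments of $AT$ \emph{old}; defeat between them is the same in both theories. For each $y\in Y$ fix $B_y\in E$ with conclusion $y$. For an argument $A$ of $AT'$, let $h(A)$ be the old argument obtained by replacing every occurrence of each new axiom $y$ with $B_y$.

The map $h$ fixes old arguments, preserves conclusions and sends subarguments to subarguments. Moreover:
\begin{itemize}
\item[(S1)] If $D$ is exposed then so is $h(D)$, with the same top rule. Each exposed subargument of $h(A)$ is either $h(D)$ for an exposed subargument $D$ of $A$, or a subargument of some $B_y$.
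\item[(S2)] $w(A)\subseteq w(h(A))$. Each member of $M(h(A))$ is either $h(Q)$ with $Q\in M(A)$, or a member of some $M(B_y)$.
\end{itemize}

\begin{proposition}
\label{prop:basic}
For every theory over the base, every ordering and each of the three semantics, $\Ext$ is an assignment. Consequently $C$ satisfies the basic axioms.
\end{proposition}
\begin{proof}
\textbf{[Ref, RW, Con]} A complete extension of $AT_X$ contains all infallible arguments and is closed under strict rules. Its conclusions are consistent by Lemma~\ref{lem:cons}.

\textbf{[LLE]} It suffices to show $\Ext(X)=\Ext(X\cup Y)$ for $Y\subseteq\Cn(X)$. Define $h$ from $AT_{X\cup Y}$ to $AT_X$ using infallible arguments $B_y$. Then $w(h(A))=w(A)$, and $Z$ defeats $A$ if and only if $h(Z)$ defeats $h(A)$. So $A$ is a duplicate of $h(A)$, with the same defeaters and the same targets. Hence $E\mapsto h^{-1}(E)$ is a bijection between the complete extensions of the two theories. It preserves inclusion, stability and conclusions in both directions.
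\end{proof}

\subsection{Cut and Cautious Monotonicity}

When the $B_y$ are fallible, $A$ is no longer a duplicate of $h(A)$, and new defeats can appear. The next lemma shows that each new defeat of an old argument involves an argument that $E$ has already rejected.

\begin{lemma}
\label{lem:transfer}
Under any ordering except the elitist weakest-link one, the following hold for all arguments $Z,A$ of $AT'$.
\begin{itemize}
\item[(T1)] If $Z$ defeats $h(A)$, then $Z$ defeats $A$ or some $B_y$.
\item[(T2)] If $Z$ strikes an old argument $D$, then $h(Z)$ strikes $D$, or $E$ defeats $D$, or $E$ defeats $h(Z)$. Under a democratic ordering, one of the first two alternatives holds.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{[T1]} By (S1), it suffices to show that $Z\prec D$ implies $Z\prec h(D)$ for exposed $D$. Under the last-link principle, $w(D)=w(h(D))$. Under a democratic ordering, the implication follows from $w(D)\subseteq w(h(D))$.

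\textbf{[T2]} Suppose that $Z$ strikes $D$ and $h(Z)$ does not. Then $\conc(Z)=\ol{\conc(D)}$, $Z\not\prec D$ and $h(Z)\prec D$.

First let the ordering be democratic. If $Z$ were fallible, $w(Z)\subseteq w(h(Z))$ would give $Z\prec D$. So $M(Z)=\emptyset$, and (S2) gives $M(h(Z))\subseteq E$. Thus $h(Z)\in E$, and $E$ defeats $D$ by Lemma~\ref{lem:cons}(1).

Now let the ordering be elitist last-link. Apply Lemma~\ref{lem:back} to $h(Z)$ and $D$ in $AT$. It gives $P\in M(h(Z))$, whose top rule is below that of $D$, and an old argument $A^*$ that strikes $P$ and has $M(A^*)\subseteq M(h(Z))\cup\{D\}$. Since $Z\not\prec D$, the top rule of $P$ is not in $w(Z)$. By (S2), $P$ lies in some $M(B_y)$, and so $P\in E$. Therefore $E$ defeats $A^*$, and hence defeats $h(Z)$ or $D$.
\end{proof}

\begin{proposition}
\label{prop:persist}
Under any ordering except the elitist weakest-link one:
\begin{enumerate}
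\item $AT'$ has a complete extension $E'$ with $E\subseteq E'$ and $h(E')\subseteq E$.
\item If $E$ is stable or preferred, then $AT'$ has an extension of the same kind with the same conclusions.
\item If $E$ is grounded, then the grounded extension $G'$ of $AT'$ satisfies $h(G')\subseteq E$. If in addition the ordering is democratic, then $E\subseteq G'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $E$ defeats no $B_y$, (T1) gives:
\begin{equation}
\text{a member of $E$ that defeats $h(A)$ also defeats $A$.}\tag{$*$}
\end{equation}
Put $H=\{A: h(A)\in E\}$, so that $E\subseteq H$.

\textbf{[Complete]} We first show that $E$ is admissible in $AT'$. Let $Z$ strike a subargument $D$ of a member of $E$. Then $D\in E$, so $E$ does not defeat $D$. By (T2), either $h(Z)$ strikes $D$ or $E$ defeats $h(Z)$. In both cases $E$ defeats $h(Z)$, and by $(*)$ it defeats $Z$.

Next, every old argument defeated by $H$ is defeated by $E$. This follows from (T2), whose third alternative is impossible for $Z\in H$.

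Now suppose that $H$ defends $A$ in $AT'$, and let $Z$ be an old defeater of $h(A)$. By (T1) there are two cases. If $Z$ defeats some $B_y$, then $E$ defeats $Z$. If $Z$ defeats $A$, then $H$ defeats $Z$, and therefore so does $E$. Thus $E$ defends $h(A)$ in $AT$, which means $A\in H$. So $H$ contains every argument that it defends. Iterating $F$ in $AT'$ from $E$ therefore stays inside $H$, and its limit is the required $E'$.

\textbf{[Stable]} Suppose that $Z\in H$ strikes a subargument $D$ of a member of $H$. Then $h(Z),h(D)\in E$. Either $h(Z)$ undercuts $h(D)$, or their conclusions are complementary. The first is impossible because $E$ is conflict-free, and the second by Lemma~\ref{lem:cons}(2). So $H$ is conflict-free. If $E$ is stable and $A\notin H$, then $E$ defeats $h(A)$, and by $(*)$ it defeats $A$. Hence $H$ is stable, and $\concs(H)=\concs(E)$.

\textbf{[Preferred]} Let $E''\supseteq E$ be a preferred extension of $AT'$, and let $E_0$ be its set of old members. For $A\in E''$, (T1) shows that $E''$ defends $h(A)$. So $h(E'')=E_0$.

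We claim that $E_0$ is admissible in $AT$. It is conflict-free. If an old argument defeats a member of $E_0$, then some $Z\in E''$ strikes a subargument $D$ of that old argument. The third alternative of (T2) is impossible, since $E''$ contains both $E$ and $h(Z)$. So $h(Z)\in E_0$ strikes $D$, or $E\subseteq E_0$ defeats $D$. This proves the claim. If $E$ is preferred then $E_0=E$, and $\concs(E'')=\concs(h(E''))=\concs(E)$.

\textbf{[Grounded]} We have $G'\subseteq E'$, so $h(G')\subseteq E$. Let the ordering be democratic. We show by induction that each stage $G_\alpha$ of $E$ lies in $G'$; only successor stages need an argument. Let $A\in G_{\alpha+1}$, and let $Z$ strike a subargument $D$ of $A$. As $E$ does not defeat $D$, the democratic form of (T2) shows that $h(Z)$ strikes $D$. So a member of $G_\alpha$ defeats $h(Z)$, and by $(*)$ it defeats $Z$. Since $G_\alpha\subseteq G'$, the set $G'$ defends $A$, and $A\in G'$.
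\end{proof}

\subsection{Inputs as ordinary premises}

In \cite{lop} an input may also be added as an ordinary premise, at the cost of Ref. If such premises get the lowest priority, the differences between the orderings disappear as far as the following positive results are concerned.

\begin{proposition}
\label{prop:prem}
Let $AT$ be coherent. For finite $X\subseteq\lang$, let $AT^X$ have a new ordinary premise for each member of $X$. Let these premises be mutually incomparable and below all defeasible rules and premises of $AT$. Let $C(X)$ be the set of formulas concluded in every extension of $AT^X$. Under all four orderings, $C$ satisfies Cut for each of the three semantics, and CM for the grounded semantics.
\end{proposition}
\begin{proof}
Call all the added premises \emph{low}; nothing is below a low premise. Take $Y$ disjoint from $X$, and define $h$ from $AT^{X\cup Y}$ to $AT^X$ by replacing the \emph{new} premises, those for $Y$, with arguments $B_y\in E$. New premises cannot be undercut, and (S1) holds for every other exposed $D$. Every member of $w(A)$ other than a new premise lies in $w(h(A))$, and if $w(A)$ contains no new premise then $w(A)=w(h(A))$. We verify (T1), and (T2) with its first alternative. The proof of Proposition~\ref{prop:persist}, including its democratic part, then applies as written and gives the claims.

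\textbf{[T1]} Let $Z\prec D$, where $D$ is exposed. Under an elitist ordering, $w(D)$ contains no low premise, so $w(D)=w(h(D))$. Under a democratic ordering, the members of $w(D)$ that witness $Z\prec D$ are not low, so they lie in $w(h(D))$. In both cases $Z\prec h(D)$.

\textbf{[T2]} Let $D$ be old and $h(Z)\prec D$. We must show $Z\prec D$, and may assume that $w(Z)$ contains a new premise. Under an elitist ordering no member of $w(D)$ is low, so this premise is below all of them. Under a democratic ordering some member of $w(D)$ is not low, and it is above every new premise. The other members of $w(Z)$ lie in $w(h(Z))$, so each is below a member of $w(D)$.
\end{proof}

\section{The Representation Theorems}
\label{sec:rep}

We return to inputs added as axioms, and build theories that realise prescribed operations. These theories have $\kb_n=\kb_p=\emptyset$. All subscripted letters introduced as formulas below are fresh atoms. A rule is unnamed unless we name it, and a finite set on the left of a rule stands for a list of its members. When we assign \emph{levels} to rules, $r<r'$ means that $r$ has the smaller level.

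\subsection{Theories without priorities}

Our first construction adapts to \asp\ the idea, used by Zhang \cite{zhang} for default structures, of representing each possible outcome by a new token. Given an assignment $\EE$, take $\rules_s=\rules_0$. For each state $S$ that occurs in $\EE$, take the \emph{core rules}
\[
r_S:\ e_S\To t_S,\qquad t_S\To\phi\ \ (\phi\in S),\qquad \phi\To u_S\ \ (\phi\in\lang_0\setminus S),\qquad t_{S'}\To u_S\ \ (S'\neq S),
\]
where $S'$ also ranges over the states of $\EE$, and put $n(r_S)=\ol{u_S}$. In this subsection and the next, no other defeasible rule concludes a member of $\lang_0$, a $t_S$ or a $u_S$. Induction on arguments therefore shows, for an input $Y$:
\begin{itemize}
\item[(C1)] An argument for a member of $\lang_0$ that uses none of the rules $r_S$ is infallible, and its conclusion lies in $\Cn(Y)$.
\item[(C2)] Let $Y\subseteq S$, and let $A$ use no $r_{S'}$ with $S'\ne S$. Then $\conc(A)\ne u_S$, and if $\conc(A)\in\lang_0$ then $\conc(A)\in S$.
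\end{itemize}

\begin{proposition}
\label{prop:rep1}
Over any base, each persistent assignment $\EE$ is realised, under both the preferred and the stable semantics, by a theory with empty priority order. If each $\EE(X)$ is a singleton, the same theory realises $\EE$ under the grounded semantics.
\end{proposition}
\begin{proof}
To the core rules add $X\To e_S$ for every input $X$ and every $S\in\EE(X)$. Fix an input $Y$. For $S\in\EE(Y)$, let $E_S$ consist of the arguments that use no $r_{S'}$ with $S'\neq S$.

By (C2), $E_S$ is conflict-free. It contains the argument $Y\To e_S\To t_S$, and its continuations to each $\phi\in S$ and to each $u_{S'}$ with $S'\ne S$. So $E_S$ is stable and $\concs(E_S)\cap\lang_0=S$.

\textbf{[Preferred, stable]} It remains to show that each complete extension $E$ lies in some $E_S$. This is clear if no member of $E$ uses any $r_S$. Otherwise $E$ contains an argument $A$ with top rule $r_S$ whose proper subarguments use no such rule. It ends with $X\To e_S\To t_S$, where $S\in\EE(X)$ and, by (C1), $X\subseteq\Cn(Y)$.

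If there were a $y\in Y\setminus S$, the undefeated argument $y\To u_S$ would defeat $A$. So $Y\subseteq S$, and persistence gives $S\in\EE(X\cup Y)=\EE(Y)$. For $S'\ne S$, the argument $A\To u_{S'}$ has the same defeaters as $A$, and so lies in $E$. Hence $E\subseteq E_S$.

\textbf{[Grounded]} Suppose that $\EE$ takes singleton values, and $\EE(Y)=\{S\}$. An argument outside $E_S$ has a minimal subargument with a top rule $r_{S'}$, $S'\neq S$. This ends with $X\To e_{S'}\To t_{S'}$, where $\EE(X)=\{S'\}$ and, by (C2), $X\subseteq S$. If $Y\subseteq S'$, persistence would put both $S$ and $S'$ in $\EE(X\cup Y)$. So there is a $y\in Y\setminus S'$, and the undefeated argument $y\To u_{S'}$ defeats the given one. Thus the undefeated arguments defeat everything outside $E_S$, and so defend all of $E_S$. Hence $E_S$ is the grounded extension.
\end{proof}

\subsection{The elitist weakest-link ordering}

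Under this ordering a theory can tell a fact from a defeasible conclusion, and can therefore identify its input up to equivalence.

\begin{proposition}
\label{prop:rep2}
Over any base and under the elitist weakest-link ordering, each assignment $\EE$ is realised, under both the preferred and the stable semantics, by a theory with three priority levels. If each $\EE(X)$ is a singleton, the same theory realises $\EE$ under the grounded semantics.
\end{proposition}
\begin{proof}
To the core rules add, for each $\phi\in\lang_0$, the rules $\To m_\phi$ and $\phi\To\ol{m_\phi}$. For each input $X$ add
\[
s_X:\ X\To g_X,\qquad m_\phi\To v_X\ \ (\phi\in X),\qquad \ol{m_\phi}\To v_X\ \ (\phi\in\lang_0\setminus\Cn(X)),\qquad g_X\To e_S\ \ (S\in\EE(X)),
\]
with $n(s_X)=\ol{v_X}$. The rules $r_S$ have level 0, the rules $\To m_\phi$ have level 1, and all other rules have level 2.

Fix an input $Y$. Call an argument \emph{secure} if it has no defeater and uses no $r_S$. Call it \emph{blocked} if a secure argument defeats it. An argument with a blocked subargument is blocked.

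If $\phi\in\Cn(Y)$, continue an infallible argument for $\phi$ to $\ol{m_\phi}$. The result is strictly stronger than $\To m_\phi$, so it is secure and $\To m_\phi$ is blocked. If $\phi\notin\Cn(Y)$, then by (C1) every argument for $\ol{m_\phi}$ uses a rule of level 0. So $\To m_\phi$ is secure, and every argument for $\ol{m_\phi}$ is blocked.

It follows that if $\Cn(X)=\Cn(Y)$, then every argument for $v_X$ is blocked. If $\Cn(X)\neq\Cn(Y)$, then $X\setminus\Cn(Y)$ or $Y\setminus\Cn(X)$ is nonempty. In either case there is a secure argument for $v_X$, and every argument using $s_X$ is blocked. So an unblocked argument uses $s_X$ only if $\Cn(X)=\Cn(Y)$, and uses $r_S$ only if $S\in\EE(Y)$.

For $S\in\EE(Y)$, let $E_S$ consist of the unblocked arguments that use no $r_{S'}$ with $S'\ne S$. It contains the secure arguments and is closed under subarguments. It is conflict-free: (C2) excludes undercuts of $r_S$ and rebuttals within $\lang_0$, and the two preceding paragraphs exclude undercuts of $s_X$ and rebuttals between $m_\phi$ and $\ol{m_\phi}$.

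No secure argument concludes $v_Y$, $u_S$ or the negation of a member of $S$. So $E_S$ contains $Y\To g_Y\To e_S\To t_S$, and its continuations to each $\phi\in S$ and to each $u_{S'}$ with $S'\neq S$. Hence $E_S$ is stable and $\concs(E_S)\cap\lang_0=S$.

\textbf{[Preferred, stable]} A complete extension $E$ contains no blocked argument. If one of its members uses $r_S$, then $S\in\EE(Y)$, and $E$ contains an argument for $t_S$ and hence one for each $u_{S'}$ with $S'\ne S$. So $E\subseteq E_S$. If no member uses any $r_S$, then $E$ lies in every $E_S$. The preferred extensions are therefore exactly the $E_S$.

\textbf{[Grounded]} If $\EE(Y)=\{S\}$, every argument outside $E_S$ is blocked. So the secure arguments defend all of $E_S$, and $E_S$ is the grounded extension.
\end{proof}

\subsection{The elitist last-link ordering}

Here a theory can still notice that a formula has become a fact. By Proposition~\ref{prop:persist}, however, if that formula was already a grounded conclusion, the theory can respond only by withdrawing grounded conclusions. We show that over a plain base it can withdraw them in any pattern that Cut permits.

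\begin{proposition}
\label{prop:rep3}
Over a plain base, each operation $C$ satisfying Ref and Cut is realised, under the grounded semantics and the elitist last-link ordering, by a theory with two priority levels.
\end{proposition}
\begin{proof}
For each $p\in\lang_0$ take the defeasible rules $\To c_p$ and $\To d_p$, and name the first $\ol{d_p}$. Write $U_p$ and $D_p$ for the corresponding one-step arguments, so that $D_p$ undercuts $U_p$. Take also the strict rules
\[
p,c_p\to\ol{d_p},\qquad p,d_p\to\ol{c_p},\qquad c_p,d_p\to\ol p,
\]
with their antecedents in either order. This set is closed under transposition. For each input $X$ take
\[
q_X:\ X\To t_X,\qquad c_p\To u_X\ \ (p\in\lang_0\setminus X),\qquad t_X\To p\ \ (p\in C(X)),
\]
with $n(q_X)=\ol{u_X}$. The rules $t_X\To p$ have level 0 and all other defeasible rules have level 1. No strict rule applies to a subset of $\lang_0$, so the theory is over the base. Fix an input $Y$, and let $G$ be the grounded extension.

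\textbf{[If $p\notin Y$, then $G$ defeats $U_p$]} Every argument for $p$ has a top rule of level 0. So every argument for $\ol{d_p}$ is weaker than $D_p$. Thus $D_p$ is undefeated, and it undercuts $U_p$.

\textbf{[If $p\in Y$, then $G$ does not defeat $U_p$]} Every defeater of $U_p$ contains $D_p$. Suppose that a member of $G$ contains $D_p$, and let $G_{\alpha+1}$ be the first stage with such a member. The argument $p,U_p\to\ol{d_p}$, built on the axiom $p$, strikes $D_p$. So $G_\alpha$ defeats this argument, and hence defeats $U_p$. But then a member of $G_\alpha$ contains $D_p$, a contradiction.

\textbf{[$C(Y)\subseteq\concs(G)$]} The members of $Y$ are axioms. Let $p\in C(Y)\setminus Y$, and consider $Y\To t_Y\To p$. Each of its defeaters concludes $u_Y$ or $\ol p$, and so contains some $U_{p'}$ with $p'\notin Y$. Hence $G$ defends it.

\textbf{[$\concs(G)\cap\lang_0\subseteq C(Y)$]} We use induction on arguments in $G$. Axioms are covered by Ref. Any other argument in $G$ for some $p\in\lang_0$ ends with $X\To t_X\To p$, where $p\in C(X)$ and, by the induction hypothesis, $X\subseteq C(Y)$. If there were a $p'\in Y\setminus X$, this argument would be undercut by $U_{p'}\To u_X$, which $G$ does not defeat. So $Y\subseteq X\subseteq C(Y)$, and Cut gives $p\in C(X)\subseteq C(Y)$.
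\end{proof}

The restriction on the base cannot simply be dropped.

\begin{proposition}
\label{prop:classical}
Over a classical base with at least five atoms, there is an operation satisfying the basic axioms and Cut that no theory realises under the grounded semantics and the elitist last-link ordering.
\end{proposition}
\begin{proof}
Take atoms $a_1,a_2,a_3$. Using two further atoms, choose satisfiable and pairwise incompatible formulas $\omega_1,\omega_2,\omega_3$, each of which entails $a_1\wedge a_2\wedge a_3$. For $\{i,j,k\}=\{1,2,3\}$ put $X_i=\{a_j,a_k\}$ and $\phi_i=\omega_j\vee\omega_k$. The formulas $\phi_1,\phi_2,\phi_3$ are jointly unsatisfiable. Define
\[
C(X)=\begin{cases}
\Cn(\{\omega_i\}) & \text{if }\Cn(X)=\Cn(\{a_i\}),\\
\Cn(\{\phi_i\}) & \text{if }\Cn(X)=\Cn(X_i),\\
\Cn(X) & \text{otherwise.}
\end{cases}
\]
The basic axioms are clear. For Cut, let $Y\subseteq C(X)$. There is nothing to prove if $X\cup Y$ is equivalent to $X$ or falls under the last clause. The only other possibility is that $X$ is equivalent to $a_i$ and $X\cup Y$ to $\{a_i,a_j\}$. Then $C(X\cup Y)=\Cn(\{\omega_i\vee\omega_j\})\subseteq C(X)$.

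Suppose that $AT$ realises $C$. Let $G^i$ be the grounded extension of $AT_{X_i}$, and let $A_i\in G^i$ conclude $\phi_i$. Each $A_i$ is fallible, since $\phi_i\notin\Cn(X_i)$. Choose $P\in M(A_1)\cup M(A_2)\cup M(A_3)$ with top rule minimal in $w(A_1)\cup w(A_2)\cup w(A_3)$. By symmetry we may assume $P\in M(A_1)$.

In $A_2$ and $A_3$, replace the axiom $a_1$ by the argument $A_1\to a_1$. This gives arguments $A_2'$ and $A_3'$ of $AT_{X_1}$. Apply Lemma~\ref{lem:turn} to $A_1$, $P$ and the argument $A_2',A_3'\to\ol{\phi_1}$. The resulting $A^*$ has $w(A^*)\subseteq w(A_1)\cup w(A_2)\cup w(A_3)$, so it strikes $P$. Hence $G^1$ defeats $A^*$. As $G^1$ does not defeat $A_1$, some $Z\in G^1$ strikes a subargument of $A_2'$ or $A_3'$ that does not lie inside a copy of $A_1$. By symmetry we may assume that it is a subargument of $A_2'$. Its top rule $r$ then occurs in $A_2$, and $\conc(Z)$ is the negation of $n(r)$ or of the conclusion of $r$.

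Now let $G$ be the grounded extension of $AT_{\{a_3\}}$. Both $X_1$ and $X_2$ arise from $\{a_3\}$ by adding a member of $C(\{a_3\})$. By Proposition~\ref{prop:persist}(3), there are substitutions that map $G^1$ and $G^2$ into $G$. So $G$ contains an argument for $\conc(Z)$ and an argument with top rule $r$. This contradicts either conflict-freeness or Lemma~\ref{lem:cons}(2).
\end{proof}

\subsection{Discussion}

We can now collect the results.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
Ordering & Grounded & Preferred & Stable\\\hline
Democratic last-link & Cut, CM & Cut & Cut\\
Democratic weakest-link & Cut, CM & Cut & Cut\\
Elitist last-link & Cut$^{\dagger}$ & Cut & Cut\\
Elitist weakest-link & none & none & none
\end{tabular}
\caption{The axioms that hold in addition to Ref, LLE, RW and Con. Each entry is complete over every base, except the one marked $\dagger$, which is complete over plain bases.}
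\label{tab:main}
\end{table}

\begin{theorem}
\label{thm:main}
Fix a base, one of the four orderings, and one of the three semantics. For the stable semantics, consider only theories in which every input has an extension.
\begin{enumerate}
\item For every theory over the base, $C$ satisfies the basic axioms and those in the corresponding entry of Table~\ref{tab:main}.
\item Conversely, in each entry other than $\dagger$, every operation satisfying these axioms is realised by a theory over the base. In the entry $\dagger$ this holds for plain bases, and fails for classical bases with at least five atoms.
\item Under the preferred and stable semantics, the realisable maps $\Ext$ are exactly the assignments if the ordering is elitist weakest-link, and exactly the persistent assignments otherwise.
\end{enumerate}
The realising theories use at most three priority levels. If $\lang_0$ is finite, they add only finitely many rules to $\rules_0$.
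\end{theorem}
\begin{proof}
Part (3) follows from Propositions~\ref{prop:basic}, \ref{prop:persist}(2), \ref{prop:rep1} and~\ref{prop:rep2}.

(1) The basic axioms hold by Proposition~\ref{prop:basic}. Let $Y\subseteq C(X)$ be finite, and exclude the elitist weakest-link ordering. Under the preferred and stable semantics, persistence gives $\Ext(X)\subseteq\Ext(X\cup Y)$, and Cut follows. Under the grounded semantics, Proposition~\ref{prop:persist}(3) applied to $AT_X$ gives Cut, and also CM if the ordering is democratic.

(2) If $C$ satisfies the basic axioms, then $\EE(X)=\{C(X)\}$ is an assignment, and Proposition~\ref{prop:rep2} settles the last row. If $C$ also satisfies Cut and CM, this assignment is persistent, and Proposition~\ref{prop:rep1} settles the two democratic entries for the grounded semantics. If $C$ satisfies the basic axioms and Cut, put
\[
\EE(Y)=\{C(X): X\text{ is an input},\ X\subseteq\Cn(Y),\ Y\subseteq C(X)\},
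\]
as in \cite{zhang}. This is a persistent assignment, and $C(Y)\in\EE(Y)$. For each $X$ in the definition, LLE and Cut give $C(Y)=C(X\cup Y)\subseteq C(X)$. So $\bigcap\EE(Y)=C(Y)$, and Proposition~\ref{prop:rep1} settles the remaining entries for the preferred and stable semantics. The entry $\dagger$ is covered by Propositions~\ref{prop:rep3} and~\ref{prop:classical}.
\end{proof}

The failures implicit in Table~\ref{tab:main} are already visible over a plain base with two atoms $p$ and $q$. Let $C(X)=X$ for nonempty $X$, and $C(\emptyset)=\{p,q\}$. This operation satisfies Cut and violates CM. If instead $C(\emptyset)=\{p\}$, $C(\{p\})=\{p,q\}$ and $C(X)=X$ otherwise, then Cut fails.

More generally, the theorem replaces the testing of axioms one at a time. Outside the entry $\dagger$, a condition on $C$ holds for all theories over a base if and only if it follows from the listed axioms over that base. Part (3) also determines which credulous consequence relations can arise, since they are obtained by taking $\bigcup\Ext(X)$ in place of $\bigcap\Ext(X)$.

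The proofs show why the orderings differ. Under a democratic ordering, replacing a subargument by a fact cannot strengthen an argument unless it becomes infallible. Under the elitist last-link ordering it can, but transposition forces each new defeat to involve an argument that was already rejected. That is enough for Cut. It is not enough for CM, because the rejection may have depended on the very argument that is now defeated. Under the elitist weakest-link ordering, the gain in strength passes through later defeasible steps, where transposition no longer applies.

\section{Related Work}

Our starting point is the January 2017 preprint of Li, Oren and Parsons \cite{lop}. Borg and Stra{\ss}er \cite{borg} prove that grounded reasoning is cumulative in a general setting that covers \asp\ without priorities, and show that this does not extend to the preferred semantics. The case of an empty priority order in Proposition~\ref{prop:persist}(3) is therefore known. \v{C}yras and Toni examine Cut and CM for assumption-based argumentation \cite{ct15} and for its extension with preferences over assumptions \cite{ct16}. Arieli, Borg, Heyninck and Stra{\ss}er \cite{survey} survey inference principles in structured argumentation.

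The closest work on rule priorities is by Dung \cite{dung16}. He proposes credulous cumulativity as a requirement on attack relations and examines the orderings of \asp\ against it, in the form they had before the definitions in \cite{mp} were corrected. The persistence of stable and complete extensions in Proposition~\ref{prop:persist} is a property of this kind, and the idea of studying it is his. We add CM for the grounded extension under democratic priorities, Cut under the corrected elitist last-link ordering, and the converse results.

Zhang \cite{zhang} proves representation theorems for sceptical reasoning in normal default structures with a freely chosen consistency predicate. There, Cut characterises the general case and cumulativity characterises the case of unique extensions. Proposition~\ref{prop:rep1}, and its use in Theorem~\ref{thm:main}, carry his method over to \asp. Propositions~\ref{prop:rep2}--\ref{prop:classical} depend on priorities and have no counterpart in that setting. In particular, they show that in \asp\ a semantics with a unique extension can violate CM, and Cut as well. We are not aware of earlier completeness results for the four orderings.

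\section{Conclusions}

For \asp\ theories closed under transposition, with one priority order and inputs added as axioms, the four standard orderings and three semantics give rise to three systems of axioms: the basic one, the basic one with Cut, and the cumulative one. These systems are complete over every base in eleven cases, and over plain bases in the twelfth. For applications that record grounded conclusions and reuse them, our results give two safe choices: use a democratic ordering, or store the conclusions as premises of lowest priority.

Two questions remain open. Proposition~\ref{prop:classical} shows that grounded reasoning with the elitist last-link ordering obeys further laws over classical logic, and we have not axiomatised them. We have also not classified theories that contain both ordinary premises and defeasible rules and rank them by two separate orders.

\end{document}
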